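# Weight Sharing Saves Exponentially Many Parameters in Diffusion Models for Factorizable Densities, under a Cryptographic Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

In fixed dimension $D$, diffusion models estimate a positive $\beta$-smooth density with $d$-variate factors at the rate $n^{-\beta/(2\beta+d)}$, up to logarithms, with or without weight sharing in the score network. We show that the two architectures separate when $D$ grows.

Assume that exponentially secure local pseudorandom generators exist, and fix a compact range of positive noise levels. We construct Bayesian networks on which every unshared ReLU network of size $2^{cD}$ has squared score error at least $cD$ throughout that range. Size controls the depth, the number of weights and the logarithm of their magnitude. Each variable has at most two parents, and the conditional densities are smooth and bounded below uniformly in $D$. A superpolynomial lower bound of this kind holds along a sequence of dimensions if and only if non-uniform one-way functions exist along a sequence of sizes.

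In contrast, and unconditionally, a weight-sharing network attains the fixed-dimensional rate up to a factor polynomial in $D$ and $\log n$. It has polynomially many parameters but exponential width.

Under the same cryptographic assumption, the separation extends to generated samples when the smoothness and positivity constants are polylogarithmic in $n$. Already for $D\asymp\log n$, a clipped diffusion estimator with a separate unshared network of sublinear description length for the higher noise levels has total variation error tending to one.

**Keywords:** Bayesian network, diffusion model, factorizable density, one-way function, score approximation, weight-sharing neural network

## 1. Introduction

Let $\mathbf X^1,\dots,\mathbf X^n$ be independent observations from a density on $[-1,1]^D$ of the form
$$p_0(\mathbf x)\propto\prod_{I\in\mathcal I}g_I(\mathbf x_I),\qquad |I|\le d, \tag{1}$$
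where the factors are $\beta$-Hölder. Kwon, Kim, Ohn and Chae (2026) proved, under positivity and boundary conditions, that a diffusion model attains the minimax rate $n^{-\beta/(2\beta+d)}$ up to logarithms without knowing $\mathcal I$. Their score network performs numerical integration and reuses the same weights at every quadrature node. Fan, Gu and Li (2025) obtained the same rate with fully connected networks.

Both results keep $D$ fixed, although factorization is meant to explain what happens when $D$ is large. Kwon et al. ask how fast $D$ may grow. They also conjecture that weight sharing approximates some general classes of functions more economically than full connection.

We study these questions together. Under a cryptographic assumption, the conjecture holds with an exponential gap, and the scores of the densities (1) are themselves such a class. The results are as follows.

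1. Assuming exponentially secure local pseudorandom generators, the score of a smooth positive Bayesian network with $d=3$ can require unshared networks of size $2^{\Omega(D)}$. Size $2^{O(D)}$ suffices at a fixed noise level for every distribution on the cube (Theorem 1).
2. A superpolynomial lower bound for these Bayesian networks is equivalent to the existence of one-way functions, in the non-uniform sense of Section 5.1. A cryptographic assumption is therefore unavoidable (Theorem 2).
3. With weight sharing, the dependence on $D$ in both the parameter count and the risk is polynomial. No weak-dependence condition is needed (Theorem 3).
4. Under the assumption of item 1, with polylogarithmic smoothness and positivity constants, a clipped unshared network of size polynomial in $n$ generates the wrong distribution whenever it is well trained at the higher noise levels (Theorem 4).

The hard distributions have no latent variables. Their densities are explicit, and ancestral sampling draws from them in $D$ elementary steps. Their scores at time zero are sums of trivariate functions. The difficulty is created entirely by adding noise.

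Several works give positive results in high dimensions. Mei and Wu (2025) approximate scores of graphical models when variational inference is accurate. Gottwald et al. (2025) use locality and strong log-concavity. Kumar and Deb (2026) bound the sample complexity of discrete diffusions for categorical Markov random fields.

The closest negative result is that of Montanari and Vu (2025). Under a conjectured computational gap for sparse low-rank matrix estimation, they show that an easily sampled distribution can have an intractable denoiser, and that nearly optimal efficient drifts can sample incorrectly. Ghio et al. (2024) predict such obstructions in spin-glass and planted models by methods of statistical physics. Our results place the obstruction inside the smooth positive class (1), determine its exponential order, and identify the weakest assumption under which it occurs.

Other lower bounds concern learning rather than representation. They include cryptographic hardness of score estimation (Song, 2024), hardness of learning to sample from censored and fully observed Ising models (Moitra, Mossel and Sandon, 2021; Risteski and Vuong, 2026), and a sample-size separation between distributions and scores (arXiv:2612.27425). Theorems 1 and 2 apply even when $p_0$ is known and training time is unlimited.

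It is folklore that a noisy pseudorandom string is hard to denoise. In a fully observed Bayesian network, however, the seed and every intermediate value are coordinates of the sample. Smoothness forces these coordinates to leak through the noise, and positivity forces errors into the computation. We handle both effects with ideas from leakage-resilient and fault-tolerant computation, credited where they are used.

Sections 2–4 define the estimator, the networks and the densities. Section 5 states the main results, Section 6 treats generated samples, and Section 7 discusses limitations. The proofs are in the Appendix.

### 1.1 Notations and Definitions

We write $\|\cdot\|$ for the Euclidean norm and $d_{\rm TV}$ for total variation distance. The Hölder ball $\mathcal H^{\beta,K}$ is defined as in Kwon et al. (2026): the sup-norms of all derivatives of order below $\beta$, and the Hölder seminorms of the highest ones, sum to at most $K$. A *spin* is an element of $\{\pm1\}$. Constants $c,C>0$ may change from line to line and never depend on $D$ or $n$.

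## 2. Diffusion Models

Put $\mu_t=e^{-t}$ and $\sigma_t^2=1-e^{-2t}$. The Ornstein–Uhlenbeck process started from $p_0$ has marginal $\mathbf X_t=\mu_t\mathbf X_0+\sigma_t\mathbf Z$, where $\mathbf Z$ is standard normal. Its density $p_t$ has score
$$\mathbf f_0(\mathbf x,t)=\frac{\mu_t\mathbb E[\mathbf X_0\mid \mathbf X_t=\mathbf x]-\mathbf x}{\sigma_t^2}=-\frac{\mathbb E[\mathbf Z\mid\mathbf X_t=\mathbf x]}{\sigma_t}. \tag{2}$$
Define
$$R_t(\mathbf f)=\mathbb E\|\mathbf f(\mathbf X_t,t)-\mathbf f_0(\mathbf X_t,t)\|^2,\qquad R_{[u,v]}(\mathbf f)=\int_u^vR_t(\mathbf f)\,dt.$$

For estimation, set
$$A=\frac2{\beta\wedge1},\qquad \underline T=n^{-A},\qquad \overline T=A\log n,\qquad F=A\sqrt{\log n},$$
and write $R=R_{[\underline T,\overline T]}$. Let $\operatorname{cl}\mathbf f$ be $\mathbf f$ with every coordinate truncated to $[-F/\sigma_t,F/\sigma_t]$. A function obeying this bound is called *clipped*. Both Kwon et al. (2026) and Fan et al. (2025) impose a bound of this form.

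For a finite class $\mathcal F$, the empirical risk minimizer (ERM) $\widehat{\mathbf f}$ minimizes $\sum_i\ell_{\mathbf f}(\mathbf X^i)$ over $\mathbf f\in\operatorname{cl}\mathcal F$, where
$$\ell_{\mathbf f}(\mathbf x)=\int_{\underline T}^{\overline T}\mathbb E\|\mathbf f(\mu_t\mathbf x+\sigma_t\mathbf Z,t)+\mathbf Z/\sigma_t\|^2dt. \tag{3}$$
By (2), $\mathbb E\ell_{\mathbf f}(\mathbf X_0)-R(\mathbf f)$ does not depend on $\mathbf f$.

A clipped $\mathbf f$ generates samples through
$$d\mathbf Y_u=\{\mathbf Y_u+2\mathbf f(\mathbf Y_u,\overline T-u)\}\,du+\sqrt2\,d\mathbf B_u,\qquad \mathbf Y_0\sim N(\mathbf 0,\mathbb I_D). \tag{4}$$
Let $\widehat p_t$ be the law of $\mathbf Y_{\overline T-t}$, and put $\widehat p=\widehat p_{\underline T}$. For any initial law on the cube, the usual Girsanov argument (Chen et al., 2023) gives
$$d_{\rm TV}(p_t,\widehat p_t)\le R_{[t,\overline T]}(\mathbf f)^{1/2}+C\sqrt D\,e^{-\overline T}. \tag{5}$$

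## 3. Networks With and Without Weight Sharing

A feedforward ReLU network has *size* at most $s$ if its depth and its number of nonzero parameters are at most $s$, and each parameter has absolute value at most $2^s$. Let $\mathcal F_{\rm NN}(s)$ be the class of such networks from $\mathbb R^{D+1}$ to $\mathbb R^D$. We call them *unshared*; they may be sparse or fully connected. Let $\mathcal F^\circ_{\rm NN}(s)$ be the finite subclass whose parameters are multiples of $2^{-\lfloor s\rfloor}$.

We use one simple form of weight sharing. The class $\mathcal F_{\rm WS}(r,L,s,b)$ consists of the maps
$$(\mathbf x,t)\mapsto\Psi\Big(2^{-r}\sum_{\mathbf u\in\{0,1\}^r}\Phi(\mathbf x,t,\mathbf u)\Big). \tag{6}$$
Here $\Phi$ and $\Psi$ are ReLU networks of depth $L$ and width at most $s$. Together they have at most $s$ nonzero parameters, all in $2^{-b}\mathbb Z\cap[-2^b,2^b]$. Counting positions and values gives
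$$\log|\mathcal F_{\rm WS}(r,L,s,b)|\le Cs\{b+\log(Ls)\}. \tag{7}$$

These maps belong to the architecture of Kwon et al. (2026), whose layers have the form
$$\mathbf z\mapsto\operatorname{ReLU}\Big(\sum_jR^{(j)}(WQ^{(j)}\mathbf z+\mathbf b)\Big)$$
with permutation matrices $Q^{(j)},R^{(j)}$. An initial layer stores the input, $r$ ones and $r$ zeros. Permutations select each pattern $\mathbf u$ and place the copies of $\Phi$ in disjoint blocks. A further shared layer adds the blocks. This uses $O(s+r+D)$ parameters, and the permutations do not depend on $p_0$.

## 4. Factorizable Densities

### 4.1 Factorization Assumption

Fix $K\ge1\ge\tau>0$. Let $\mathcal G(D,d,\beta,K,\tau)$ contain the densities (1) with at most $D^d$ factors, each belonging to $\mathcal H^{\beta,K}$ and bounded below by $\tau$.

Let $\mathcal B(D,\beta,K,\tau)$ contain the Bayesian networks
$$p_0(\mathbf x)=\prod_{v=1}^Dg_v(x_v\mid\mathbf x_{{\rm pa}(v)})$$
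in which each vertex has at most two parents and two children, $g_v\in\mathcal H^{\beta,K}$, and $g_v\ge\tau$. This is a subclass of $\mathcal G(D,3,\beta,K,\tau)$.

### 4.2 Example: Bayesian Networks Built from Circuits

A *sampling circuit* is an ordered list of gates carrying spins. An *inner* gate is either a fair coin or a Boolean function of at most two earlier gates, and it feeds at most two wires. An *output* gate copies one earlier gate and feeds none.

Fix an even $C^\infty$ density $\phi$ supported on $[-1/4,1/4]$. Fix a $C^\infty$ function $\psi:[-1,1]\to[0,1]$ that equals $1$ on $[1/4,3/4]$, equals $0$ on $[-3/4,-1/4]$, and equals $1/2$ near $\pm1$. Given $\delta\in(0,1/2]$ and $a$ with $1/a\in\mathbb N$, generate one coordinate per gate $v$, in order.

1. From each parent $u$, independently read a spin that equals $+1$ with probability $\psi(\Theta_u)$. Apply the gate to obtain a spin $B_v$.
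2. With probability $1-\delta$, set the *phase* $\Theta_v=B_v/2+\xi_v$, where $\xi_v\sim\phi$. Otherwise draw $\Theta_v$ uniformly from $[-1,1]$ and call $v$ *faulty*.
3. For an output gate, put $X_v=\Theta_v$. For an inner gate, put $X_v=M_v+a\Theta_v$, where $M_v$ is uniform on the midpoints of the $1/a$ equal subintervals of $[-1,1]$.

The children of a non-faulty gate read its spin correctly. The coordinate $x_v$ determines its phase $\theta_v$, and its conditional density is
$$\frac\delta2+(1-\delta)\sum_{b=\pm1}\pi_b\,\phi(\theta_v-b/2),$$
where $\pi_b$ is a polynomial in the parents' values $\psi(\theta_u)$. Each function of a phase appearing here takes the same constant value near $1$ and near $-1$. The density is therefore smooth across the subintervals, and
$$p_0\in\mathcal B\big(D,\beta,C_\beta a^{-\lceil\beta\rceil},\delta/2\big), \tag{8}$$
where $D$ is the number of gates.

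## 5. Main Results

### 5.1 Assumptions

A map $G:\{\pm1\}^\lambda\to\{\pm1\}^N$ is *$(T,\epsilon)$-pseudorandom* if no Boolean circuit of size $T$ distinguishes $G(S)$, for uniform $S$, from a uniform string with advantage greater than $\epsilon$. Our lower bounds use one of two assumptions.

**(O)** There are Boolean circuits of sizes $\lambda_j\to\infty$ with the following property. For every $C$ and all large $j$, no circuit of size $\lambda_j^C$ inverts the $j$th circuit on the image of a uniform input with probability at least $\lambda_j^{-C}$.

**(E)** There are constants $k,c>0$ and, for all large $\lambda$, a $(2^{c\lambda},2^{-c\lambda})$-pseudorandom map $G_\lambda:\{\pm1\}^\lambda\to\{\pm1\}^{2\lambda}$ in which each output depends on at most $k$ inputs.

Assumption (O) is the existence of non-uniform one-way functions along a sequence of sizes. Assumption (E) is stronger. Its standard candidates come from Goldreich (2000); see Applebaum (2017) for its relation to exponentially hard local one-way functions.

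### 5.2 Approximation Theory

**Theorem 1.** *Fix $\beta>0$ and $0<t_0<t_1<\infty$.*

*(a) Assume (E). There are constants $K,\tau,c>0$ such that, for every large $D$, some $p_0\in\mathcal B(D,\beta,K,\tau)$ satisfies*
$$R_t(\mathbf f)\ge cD\qquad\text{for all }t\in[t_0,t_1]\text{ and }\mathbf f\in\mathcal F_{\rm NN}(2^{cD}).$$

*(b) Unconditionally, there is $C$ such that, for every large $D$, every distribution on $[-1,1]^D$ and every $t\in[t_0,t_1]$, some $\mathbf f\in\mathcal F_{\rm NN}(2^{CD})$ has $R_t(\mathbf f)\le1$.*

Thus, under (E), factorization improves the worst-case size of an unshared network by at most a constant factor in the exponent. The error in (a) is also of the largest possible order, since $-\mathbf x/\sigma_t^2$ has error $O(D)$. The constants $K$ and $\tau$ depend on the noise range but not on $D$.

**Theorem 2.** *The following statements are equivalent.*

*(i) Assumption (O) holds.*

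*(ii) For all $\beta>0$ and $0<t_0<t_1<\infty$ there are $K,\tau$ with the following property. For each $\gamma\in(0,1)$ there are $D_j\to\infty$ and densities in $\mathcal B(D_j,\beta,K,\tau)$ such that, for every $C$ and all large $j$,*
$$R_t(\mathbf f)\ge D_j^{1-\gamma}\qquad\text{for all }t\in[t_0,t_1]\text{ and }\mathbf f\in\mathcal F_{\rm NN}(D_j^C).$$

*(iii) For some $\beta,K,\tau,t>0$ there are $D_j\to\infty$ and densities in $\mathcal B(D_j,\beta,K,\tau)$ such that, for every $C$ and all large $j$, no $\mathbf f\in\mathcal F_{\rm NN}(D_j^C)$ has $R_t(\mathbf f)\le1$.*

Both lower bounds apply Section 4.2 to a circuit computing a pseudorandom generator. The true posterior can decode the noisy outputs by searching over seeds. An accurate score network would therefore denoise them better than is possible for random outputs, and would distinguish the two cases.

To run the network, a distinguisher must also supply the noisy inner coordinates. When $a$ is a small constant, these reveal only a small random fraction of the gates. For Theorem 1, the distinguisher guesses the revealed values, which exponential security can tolerate. For Theorem 2, we encode the circuit so that the revealed values can be simulated from a small fraction of the outputs.

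### 5.3 Convergence Rate

**Theorem 3.** *Fix $\beta>0$ and $d\in\mathbb N$. There is $C=C(\beta,d)$ with the following property. For all $D,K,\tau$ and $n\ge3$, put $\Lambda=DK\tau^{-1}\log n$. There are*
$$r,L,b\le C\Lambda^C,\qquad s\le C\Lambda^Cn^{d/(2\beta+d)}$$
*such that, for every $p_0\in\mathcal G(D,d,\beta,K,\tau)$, the ERM over $\mathcal F_{\rm WS}(r,L,s,b)$ satisfies*
$$\mathbb ER(\widehat{\mathbf f})\le C\Lambda^Cn^{-\frac{2\beta}{2\beta+d}},\qquad \mathbb E\,d_{\rm TV}(p_0,\widehat p)\le C\Lambda^Cn^{-\frac{\beta}{2\beta+d}}.$$

The idea of sharing weights across quadrature nodes is due to Kwon et al. (2026). We approximate the logarithm of the integrand. This controls the posterior multiplicatively and avoids dividing an approximation error by an exponentially small density.

Take $n$ to be a large power of $D$. On the densities of Theorem 1(a), a clipped weight-sharing network with $D^{O(1)}$ parameters then has $R_{[t_0,t_1]}\le1$, whereas unshared networks need size $2^{\Omega(D)}$.

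Alternatively, fix $\alpha$ and take $D=\lceil C_\alpha\log n\rceil$ with $C_\alpha$ large. Under (E), every estimator with values in $\mathcal F_{\rm NN}(n^\alpha)$ has worst-case score risk at least $c\log n$. The weight-sharing estimator keeps its fixed-dimensional rate up to logarithms.

## 6. Inconsistency of an Unshared Diffusion Estimator

A large score error does not by itself make the generated distribution wrong, because (5) is only an upper bound. The next result establishes failure in total variation. Put $t_n=(\log n)^{-2}$.

**Theorem 4.** *Assume (E), and fix $\beta,\alpha>0$. There are a constant $C$ and, for all large $n$, densities $p_0\in\mathcal B(D,\beta,K,\tau)$ with*
$$D\asymp\log n,\qquad K,\tau^{-1}\le(\log n)^C,$$
*for which the following hold.*

*(a) Let $\mathbf f$ be clipped and agree on $[t_n,\overline T]$ with a member of $\operatorname{cl}\mathcal F_{\rm NN}(n^\alpha)$. Suppose that, for some $\epsilon\ge0$,*
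$$R_{[t_n,\overline T]}(\mathbf f)\le\min_{\mathbf g\in\mathcal F^\circ_{\rm NN}((\log n)^C)}R_{[t_n,\overline T]}(\operatorname{cl}\mathbf g)+\epsilon. \tag{9}$$
*Then its generated law satisfies $d_{\rm TV}(p_0,\widehat p)\ge1-\sqrt\epsilon-o(1)$, uniformly in $\mathbf f$.*

*(b) Suppose $\mathcal F^\circ_{\rm NN}((\log n)^C)\subseteq\mathcal F\subseteq\mathcal F_{\rm NN}(n^\alpha)$ and $\log|\mathcal F|\le n^{1-\gamma}$ for a fixed $\gamma>0$. On $[t_n,\overline T]$, use the ERM over $\mathcal F$ for the loss (3) restricted to that interval. On $[\underline T,t_n)$, use any clipped function. Then $\mathbb E\,d_{\rm TV}(p_0,\widehat p)\to1$.*

On the same densities and with the same clipping, Theorem 3 gives error $(\log n)^{O(1)}n^{-\beta/(2\beta+3)}$.

Condition (9) asks only that the network compete with much smaller ones. Part (b) includes the usual sieve with about $n^{3/(2\beta+3)}$ parameters and sufficiently large polylogarithmic depth and precision. It holds even if the clipped true score is supplied below $t_n$.

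The reason is that, above $t_n$, the data are computationally indistinguishable from a product distribution. Score matching drives an unshared network towards the score of that product. The remaining time is too short for a clipped drift to correct the sample.

## 7. Discussion

Under (E), the agreement between fully connected and weight-sharing diffusion models in fixed dimension has ended by the time $D$ is a large multiple of $\log n$. The advantage of sharing is in parameter count and statistical risk. It is not in running time, since evaluating (6) requires $2^r$ copies of $\Phi$. A ReLU convolutional network with polynomially many connections is covered by our lower bounds after its shared weights are written out separately.

Three questions remain open. Our lower bounds restrict weight magnitudes to $2^s$, whereas Fan et al. (2025) allow arbitrary real weights. Theorem 4 uses polylogarithmic $K$ and $\tau^{-1}$, unlike Theorems 1 and 2, and we do not know whether constants suffice. Finally, Theorem 4(b) trains a separate network above $t_n$. A single network trained over all times is covered only when it satisfies (9).

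## References

- P. Ananth, Y. Ishai and A. Sahai. Private circuits: a modular approach. *CRYPTO*, 2018.
- B. Applebaum. Exponentially-hard gap-CSP and local PRG via local hardcore functions. *FOCS*, 2017.
- G. Asharov and Y. Lindell. A full proof of the BGW protocol for perfectly secure multiparty computation. *J. Cryptology*, 2017.
- M. Ben-Or, S. Goldwasser and A. Wigderson. Completeness theorems for non-cryptographic fault-tolerant distributed computation. *STOC*, 1988.
- S. Chen, S. Chewi, J. Li, Y. Li, A. Salim and A. Zhang. Sampling is as easy as learning the score. *ICLR*, 2023.
- A. Duc, S. Dziembowski and S. Faust. Unifying leakage models: from probing attacks to noisy leakage. *EUROCRYPT*, 2014.
- S. Dziembowski and K. Pietrzak. Leakage-resilient cryptography. *FOCS*, 2008.
- J. Fan, Y. Gu and X. Li. Optimal estimation of a factorizable density using diffusion models with ReLU neural networks. arXiv:2510.03994, 2025.
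- D. Ghio, Y. Dandi, F. Krzakala and L. Zdeborová. Sampling with flows, diffusion, and autoregressive neural networks from a spin-glass perspective. *PNAS*, 2024.
- O. Goldreich. Candidate one-way functions based on expander graphs. ECCC TR00-090, 2000.
- G. Gottwald, S. Liu, Y. Marzouk, S. Reich and X. Tong. Localized diffusion models. arXiv:2505.04417, 2025.
- J. Håstad, R. Impagliazzo, L. Levin and M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Comput.*, 1999.
- R. Impagliazzo and M. Luby. One-way functions are essential for complexity based cryptography. *FOCS*, 1989.
- S. Kumar and N. Deb. Sample complexity bounds for categorical Markov random fields via discrete diffusions. arXiv:2610.02128, 2026.
- H. K. Kwon, D. Kim, I. Ohn and M. Chae. Nonparametric estimation of a factorizable density using diffusion models. *JMLR*, 27, 2026.
- S. Mei and Y. Wu. Deep networks as denoising algorithms. *IEEE Trans. Inform. Theory*, 2025.
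- A. Moitra, E. Mossel and C. Sandon. Learning to sample from censored Markov random fields. arXiv:2101.06178, 2021.
- A. Montanari and V. Vu. Computational bottlenecks for denoising diffusions. Preprint, 2025.
- M. Pease, R. Shostak and L. Lamport. Reaching agreement in the presence of faults. *J. ACM*, 1980.
- A. Risteski and T.-D. Vuong. A computational phase transition for learning-to-sample from Ising models. arXiv:2605.24752, 2026.
- J. Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.*, 2020.
- M. J. Song. Cryptographic hardness of score estimation. *NeurIPS*, 2024.
- *Learning a distribution can be exponentially easier than learning its score.* arXiv:2612.27425, 2026.

## Appendix A. Auxiliary Lemmas

### A.1 Basic Results for Neural Networks

**Lemma 5 (Arithmetic).** *For $B\ge2$, the product on $[-2^B,2^B]^2$, the reciprocal on $[2^{-B},2^B]$, and $e^{-x}$ on $[0,\infty)$ can be approximated within $2^{-B}$ by ReLU networks of size $B^{C}$. An input error $e\le1$ increases the output error by at most $2^{CB}e$.*

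This follows from the multiplication, reciprocal and exponential lemmas in Appendix A.2 of Kwon et al. (2026).

We also use a rounding bound, obtained by induction over layers. Suppose a network has depth $L$ and width $s$, with inputs and parameters bounded by $2^B$. Then it is $(Cs2^B)^{CL}$-Lipschitz jointly in its inputs and parameters.

Each distinguishing test below performs polynomially many Boolean operations in $D$, draws $O(D)$ real variables, evaluates one network in $\mathcal F_{\rm NN}(s)$, and returns a squared distance. The real variables come from fixed laws in dimension at most two, possibly drawn jointly with a few spins. These laws have bounded piecewise Lipschitz densities and sub-Gaussian tails.

**Lemma 6 (Finite precision).** *For $e\in(0,1)$, a randomized Boolean circuit of size $C(sD/e)^{C_1}$ computes the value of such a test within $e$, with probability at least $1-e$ under a suitable coupling. The exponent $C_1\ge1$ is absolute.*

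*Proof.* Truncate each law and approximate it by a density that is constant on dyadic cells and has dyadic cell probabilities. Tables of size polynomial in $D/e$ make the total error in total variation at most $e$. Fair bits then produce any required number of digits of each variable.

Remove unused neurons from the network. By the rounding bound, retaining a number of digits polynomial in $s$, $D$ and $\log(1/e)$ in the inputs and parameters changes the value by at most $e$. Arithmetic at this precision, including evaluation of $\mu_t$ and $\sigma_t$, has circuits of polynomial size. ∎

The coins of a randomized distinguisher can be fixed without reducing its advantage.

**Lemma 7 (Clipping).** *Let $E_t=\{\mathbf x:\|\mathbf x\|_\infty\le\mu_t+\sigma_tF\}$. For every distribution on the cube,*
$$R_t(\operatorname{cl}\mathbf f)\le2\mathbb E\big[\|\mathbf f-\mathbf f_0\|^2(\mathbf X_t,t)\,1_{E_t}(\mathbf X_t)\big]+\frac{CD^2F^2}{\sigma_t^2n^2}.$$

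*Proof.* Insert $\operatorname{cl}\mathbf f_0$ between the two functions. Clipping is a contraction, and $\|\operatorname{cl}\mathbf f-\operatorname{cl}\mathbf f_0\|^2\le4DF^2/\sigma_t^2$. Since $A\ge2$, we have $\mathbb P(\mathbf X_t\notin E_t)\le2Dn^{-2}$. Finally, (2) and Jensen's inequality give
$$\mathbb E\|\operatorname{cl}\mathbf f_0-\mathbf f_0\|^2\le D\sigma_t^{-2}\,\mathbb E(|Z_1|-F)_+^2\le CD\sigma_t^{-2}n^{-2}.\qquad∎$$

### A.2 Faults and Leakage

An *attack* on a sampling circuit consists of a set $W$ of corrupt gates and a randomized adversary that knows $W$. The other gates are *honest*. Gates are visited in order.

- An honest gate computes as usual, but the adversary supplies, at that moment, the value on each wire arriving from a corrupt gate.
- At a corrupt gate, the adversary is told the values arriving from honest gates. If it is an output gate, the adversary chooses its value.

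The *outcome* is the vector $\mathbf o$ of output values, together with a final record written by the adversary. Enlarging $W$ loses no generality, because the adversary can run the added gates honestly.

Consider the density of Section 4.2. For an inner gate, changing the phase shifts the noisy coordinate by at most $2a$. Hence
$$d_{\rm TV}\big(\operatorname{Law}(X_{t,v}\mid\Theta_v=\theta),\operatorname{Law}(X_{t,v}\mid\Theta_v=\theta')\big)\le a/\sigma_t. \tag{10}$$
In the rest of this appendix and in Appendix B, write $\mathbf Y=\mathbf X_t$, and let $\mathbf X_{\rm out}$ be the output coordinates of $\mathbf X_0$.

The next lemma uses the reduction from noisy leakage to random probing of Duc, Dziembowski and Faust (2014).

**Lemma 8.** *Suppose $a\le\delta\sigma_t$. There is an attack, with gates corrupted independently and each with probability at most $2\delta$, that generates $(\mathbf X_{\rm out},\mathbf Y)$ as follows. Its record contains $Y_v$ for all inner gates and $(X_i,Y_i)$ for all corrupt outputs. Every other output is given by*
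$$X_i=o_i/2+\xi_i,\qquad Y_i=\mu_tX_i+\sigma_tZ_i,$$
*with fresh independent noise.*

*Proof.* Let $\kappa_b$ be the density of $Y_v$ at a non-faulty inner gate with spin $b$. By (10), $\int\min(\kappa_+,\kappa_-)\ge1-\delta$. Normalize this minimum to a density $\kappa^\circ$. Then
$$\kappa_b=(1-\delta)\kappa^\circ+\delta\kappa_b'$$
for a density $\kappa_b'$. Independently mark each non-faulty inner gate as leaky with probability $\delta$. Let $W$ contain the faulty and leaky gates.

At a faulty gate, the adversary draws the coordinate, its noisy version, and the spins read by the children. At a leaky gate, it computes $B_v$ correctly, passes it on, and draws $Y_v\sim\kappa'_{B_v}$. At an honest inner gate, it draws $Y_v\sim\kappa^\circ$, which requires no information.

The children of a non-faulty gate depend on it only through $B_v$. This procedure therefore has the required law. ∎

We next use the theorem of Ben-Or, Goldwasser and Wigderson (1988), with the straight-line simulators of Asharov and Lindell (2017). Broadcast is implemented by the protocol of Pease, Shostak and Lamport (1980).

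> **Secure computation.** Fix a map from seven finite inputs and finitely many fair coins to seven finite outputs. There is a synchronous seven-party protocol computing it over private channels, using a fixed number of rounds and fair coins, that is perfectly secure against one malicious party. This party may read a round's incoming messages before sending its own.
>
> Precisely, for all inputs and every such strategy, the honest outputs and the strategy's final state have exactly the same joint law as in an ideal execution. There, a simulator runs the strategy once, submits an input for the malicious party, and receives only that party's output. For a fixed map, the simulator adds a constant amount of work.

The following encoding uses the composition idea of Ananth, Ishai and Sahai (2018). Security against a malicious party allows it to handle faults along with leaks.

**Lemma 9 (Encoding).** *There is an absolute constant $c_*$ with the following property. Every sampling circuit $\mathcal C$ can be converted to a sampling circuit $\mathcal C'$ by replacing its gates with disjoint gadgets of at most $c_*$ gates. An output gadget contains one output gate, and an inner gadget contains none.*

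*Given an attack on $\mathcal C'$, call an inner gadget bad if it contains at least two corrupt gates. Call an output gadget bad if it contains any. Then some attack on $\mathcal C$, corrupting exactly the gates with bad gadgets, has the same outcome law. Its adversary runs the original adversary once and does $O(|\mathcal C'|)$ additional work.*

*Proof.* **Construction.** Identify the spins with $0,1\in\mathbb F_8$. To share a spin, take a uniform polynomial of degree at most two with that constant term, and evaluate it at the seven nonzero field elements. Any two shares are independent and uniform, whatever the spin. Distinct polynomials differ at five or more of these points, so two altered shares can be corrected. Extend the decoder to all words by a default value.

Each wire of $\mathcal C$ is replaced by seven shares. For an inner gate, consider the map that decodes the inputs, applies the gate, and produces an independent fresh sharing for each outgoing wire. Party $i$ holds the $i$th share of each wire. The gadget is the secure protocol for this map, written as a circuit in which every gate belongs to one party.

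Order the gadget's gates with input copies first, followed by the rounds of the protocol. Copy gates keep the fan-out at most two. An output gadget is a decoder followed by an output gate. There are finitely many gate types, so all gadgets have bounded size.

**Ideal execution.** Enlarge the corrupt set to include every gate of each bad gadget. In each good inner gadget, enlarge it to all gates of one party, including the corrupt gate if there is one.

Replace the protocols in the good inner gadgets, one at a time, by their ideal executions. Conditional on the inputs and the adversary's current state, perfect security shows that each replacement preserves the outcome law.

**Simulation.** Consider a wire from $u$ to $v$ in the resulting execution.

- If both gadgets are good, the adversary sees and alters at most two shares of a fresh sharing. The shares it sees can be replaced by uniform field elements, and $v$ decodes the spin produced by $u$.
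- If $u$ is good and $v$ is bad, the share seen at $u$ is simulated as uniform. On reaching $v$, the attack on $\mathcal C$ learns the spin. It then draws the other shares from their conditional law.
- If $u$ is bad and $v$ is good, the adversary supplies the entire word decoded at $v$. The attack on $\mathcal C$ decodes that word and supplies the resulting spin.
- If both are bad, the wire is internal to the adversary.

The fresh sharings on different wires are independent given their spins, so these simulations can be performed simultaneously. Good gadgets now act as honest gates of $\mathcal C$, and the adversary determines the values of the bad outputs. ∎

### A.3 From Scores to Distinguishers

Fix $t\in[t_0,t_1]$. For a uniform spin $y$, put $X^\circ=y/2+\xi$ and $Y^\circ=\mu_tX^\circ+\sigma_tZ$. Define
$$e_1=\mathbb E\operatorname{Var}(X^\circ\mid Y^\circ),\qquad e_0=\mathbb E\operatorname{Var}(X^\circ\mid Y^\circ,y).$$
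The conditional mean $\mathbb E[X^\circ\mid Y^\circ,y]$ has the sign of $y$, and both signs remain possible given $Y^\circ$. Thus $e_0<e_1\le1$. By continuity,
$$\Delta=\min_{t\in[t_0,t_1]}(e_1-e_0)>0,\qquad \zeta=\min_{t\in[t_0,t_1]}\mathbb E[y\operatorname{sign}Y^\circ]>0.$$
Set
$$\epsilon_0=\frac\Delta{50},\qquad \eta_0=\min\Big\{\frac{\zeta\epsilon_0}4,\frac{\Delta^2}{4000}\Big\},\qquad C_0=\frac{16}{\zeta^2\epsilon_0}.$$

For $\mathbf y\in\{\pm1\}^N$, form $\mathbf X^\circ$ and $\mathbf Y^\circ$ coordinatewise with independent noise. Let $\omega$ be further independent randomness. A *completion rule* specifies a set $J(\omega)$ of at most $\eta N$ outputs and constructs a vector $\mathbf Y\in\mathbb R^D$. It sets $Y_i=Y_i^\circ$ for outputs outside $J$. It computes every other coordinate from $\omega$ and a *hint* $h\in\{\pm1\}^{\lfloor\eta N\rfloor}$.

Say that $G:\{\pm1\}^\lambda\to\{\pm1\}^N$ *$\eta$-explains* the density if $(\mathbf X_{\rm out},\mathbf Y)$ is within total variation $\eta$ of a pair obtained as follows. Take $\mathbf y=G(S)$ for uniform $S$, and apply a completion rule with some hint $h(S,\omega)$. Require $X_i=X_i^\circ$ outside $J$ and $X_i\in[-1,1]$ on $J$.

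Given $\mathbf f$, let $\widehat{\mathbf m}(\mathbf Y)$ be the output coordinates of $\{\mathbf Y+\sigma_t^2\mathbf f(\mathbf Y,t)\}/\mu_t$, truncated to $[-1,1]$. Define
$$V(\mathbf y,\omega,h)=\|\widehat{\mathbf m}(\mathbf Y)-\mathbf X^\circ\|^2,\qquad v_*=N(e_0+3\Delta/4).$$

**Lemma 10.** *Suppose $G$ $\eta$-explains the density, where $\eta\le\eta_0$, $N\ge C_0\lambda$, and $N$ is large.*

*(a) If $R_t(\mathbf f)\le\epsilon_0\mu_t^2N$, then $\mathbb P\{V(G(S),\omega,h(S,\omega))\le v_*\}\ge\Delta/4$.*

*(b) For uniform $\mathbf y$ and every $\mathbf f$, we have $\mathbb P\{\min_hV(\mathbf y,\omega,h)\le v_*+2\}\le2^{-3\eta N}$.*

*Proof.* (a) First work in the explaining model. Let $\widehat{\mathbf y}$ maximize $\langle\mathbf y',\operatorname{sign}\mathbf Y_{\rm out}\rangle$ over the range of $G$.

Suppose $\mathbf y'$ differs from $\mathbf y=G(S)$ on a set $H$ with $|H|\ge\epsilon_0N$. It can be selected only if
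$$\sum_{i\in H}y_i\operatorname{sign}Y_i^\circ\le2\eta N\le\zeta|H|/2.$$
Given $S$, Hoeffding's inequality bounds this probability by $e^{-\zeta^2\epsilon_0N/8}$. Take a union bound over the $2^\lambda$ candidates. For large $N$, the string $\widehat{\mathbf y}$ has at most $\epsilon_0N$ errors with probability at least $1-\epsilon_0$.

Estimate $X_i$ by the scalar conditional mean with observation $Y_i$ and spin $\widehat y_i$. Correctly decoded coordinates outside $J$ contribute at most $Ne_0$ to the expected squared error. Every other coordinate contributes at most $4$. The risk is therefore at most $N(e_0+8\epsilon_0+4\eta)$.

Passing between the explaining and true models changes the risk of any $[-1,1]^N$-valued estimator by at most $4\eta N$. Hence the true Bayes risk for $\mathbf X_{\rm out}$ is at most $N(e_0+8\epsilon_0+8\eta)$. By (2), the risk of $\widehat{\mathbf m}$ exceeds it by at most $\sigma_t^4\mu_t^{-2}R_t(\mathbf f)\le\epsilon_0N$.

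Return to the explaining model and replace $\mathbf X_{\rm out}$ by $\mathbf X^\circ$. This gives
$$\mathbb EV\le N(e_0+9\epsilon_0+16\eta)\le N(e_0+\Delta/2).$$
Markov's inequality and $e_0+3\Delta/4\le1$ prove (a).

(b) Fix $\omega$ and $h$. Then $\widehat{\mathbf m}$ is a function of $\mathbf Y^\circ$. Given $\mathbf Y^\circ$, the summands of $V$ are independent and lie in $[0,4]$. Their conditional means sum to at least $\sum_i\operatorname{Var}(X_i^\circ\mid Y_i^\circ)$. This last sum has independent terms in $[0,1]$ and expectation $Ne_1$.

For large $N$, we have $v_*+2\le N(e_1-\Delta/5)$. Apply Hoeffding's inequality to each of the two sums, with deviation $N\Delta/10$, to obtain
$$\mathbb P(V\le v_*+2)\le2e^{-N\Delta^2/800}.$$
A union bound over at most $2^{\eta N}$ hints proves (b). ∎

## Appendix B. Proofs for the Approximation Theory

### B.1 Proof of Theorem 1

**Part (a).** Compose a fixed number of generators from (E). A hybrid argument gives a $(2^{c'\lambda},2^{-c'\lambda})$-pseudorandom map $G$ with output length $N=2^j\lambda\ge C_0\lambda$. Each output depends on at most $k'$ inputs. Here $j,k',c'$ are constants. Choose a constant $\eta\le\eta_0$ such that
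$$3C_1\eta N\le c'\lambda/2. \tag{11}$$

At most $\eta N$ inputs affect more than $k'/\eta$ outputs. Fix these inputs to $+1$, and call the resulting map $G'$. Compute $G'$ from coins using copy trees and a separate formula for each output. Each output has at most $k''$ ancestors, including itself, for a constant $k''$. After unused gates are deleted, there are at most $k''N$ gates.

Apply Section 4.2 with $\delta=\eta^2/(6k'')$ and a constant $a\le\delta\sigma_{t_0}$. Take $\lambda=\lfloor D/(2^jk'')\rfloor$, and pad to dimension $D$ with independent uniform coordinates. By (8), the resulting $K$ and $\tau$ are constants.

Fix $t\in[t_0,t_1]$ and consider the attack of Lemma 8. Let $J$ contain the outputs having a corrupt ancestor, and declare these outputs corrupt as well. Every other output equals the corresponding coordinate of $G'(S)$. The adversary is told at most $2|W|+|J|$ spins, where $W$ is the original corrupt set. Moreover,
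$$\mathbb P(2|W|+|J|>\eta N)\le6\delta k''/\eta=\eta.$$

Use the told spins, padded to the required length, as the hint. Let $\omega$ contain $W$, the adversary's randomness, and the noise for $J$ and the padding coordinates. On the exceptional event, replace $W$ by the empty set. Thus $G'$ $\eta$-explains the density.

Suppose $\mathbf f\in\mathcal F_{\rm NN}(s)$ has $R_t(\mathbf f)\le\epsilon_0\mu_t^2N$. We guess the leaked information, a standard device in leakage resilience (see Dziembowski and Pietrzak, 2008). On input $\mathbf y$, draw $\omega$ and a uniform hint, compute $V$ by Lemma 6 with $e=2^{-3\eta N}$, and accept if the result is at most $v_*+1$.

For $\mathbf y=G(S)$, the fixed inputs all equal $+1$ with probability at least $2^{-\eta N}$. The hint is then correct with probability at least $2^{-\eta N}$. By Lemma 10(a), the acceptance probability is at least
$$2^{-2\eta N}\Delta/4-2^{-3\eta N}.$$
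For uniform $\mathbf y$, Lemma 10(b) bounds it by $2\cdot2^{-3\eta N}$.

For large $D$, the advantage is thus at least $2^{-3\eta N}>2^{-c'\lambda}$. Pseudorandomness forces
$$C(sD2^{3\eta N})^{C_1}>2^{c'\lambda}.$$
Together with (11), this gives $s>2^{cD}$. Since $N\asymp D$ and $\mu_t\ge\mu_{t_1}$, part (a) follows. All constants are uniform in $t\in[t_0,t_1]$.

**Part (b).** Draw $\mathbf y_1,\dots,\mathbf y_\nu$ independently from the given distribution $P_0$. Let $\varphi$ be the density of $\sigma_t\mathbf Z$, and set
$$w_l=\frac{\varphi(\mathbf x-\mu_t\mathbf y_l)}{p_t(\mathbf x)},\qquad \widetilde{\mathbf m}(\mathbf x)=\frac{\sum_lw_l\mathbf y_l}{\sum_lw_l}.$$
Write $\mathbf m(\mathbf x)=\mathbb E[\mathbf X_0\mid\mathbf X_t=\mathbf x]$. We have $\mathbb Ew_l=1$, $\mathbb Ew_l\mathbf y_l=\mathbf m$, and
$$\widetilde{\mathbf m}-\mathbf m=\Big(\frac1\nu\sum_lw_l\mathbf y_l-\mathbf m\Big)-\widetilde{\mathbf m}\Big(\frac1\nu\sum_lw_l-1\Big).$$
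Hence $\mathbb E\|\widetilde{\mathbf m}-\mathbf m\|^2\le4D\,\mathbb Ew_1^2/\nu$ for each $\mathbf x$. Also,
$$\int\mathbb Ew_1^2\,p_t(\mathbf x)\,d\mathbf x\le\int\sup_{\mathbf y\in[-1,1]^D}\varphi(\mathbf x-\mu_t\mathbf y)\,d\mathbf x\le(1+\sigma_{t_0}^{-1})^D.$$
Some choice of $\nu=2^{O(D)}$ points therefore gives mean squared error $o(1)$.

The factor $p_t(\mathbf x)$ cancels in $\widetilde{\mathbf m}$. On $\|\mathbf x\|_\infty\le D$, the remaining Gaussian weights are at least $e^{-CD^3}$. By Lemma 5, a network of size $\nu D^{O(1)}$ approximates $\widetilde{\mathbf m}$ there within $o(1)$.

Truncate its output to the cube. The remaining region then contributes $o(1)$ to the mean squared error. Formula (2) converts this denoiser into the required score network. ∎

### B.2 Proof of Theorem 2

**(i) implies (ii).** By Håstad et al. (1999), (O) gives generators that add one bit, have size $\lambda_j^{O(1)}$, and are secure against all polynomial-size circuits along the sequence. Iterate them to output $N$ bits, where $N$ is a sufficiently large fixed power of $\lambda_j$.

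For any fixed $\gamma'>0$, this gives a generator $G$ with seed length at most $N/C_0$ and a sampling circuit $\mathcal C$ of size at most $N^{1+\gamma'}$. For every $C$ and all large $j$, it is $(N^C,N^{-C})$-pseudorandom.

Apply Lemma 9 a total of $l=\lceil\log_2\log_2|\mathcal C|\rceil+1$ times. The final circuit has
$$D\le c_*^l|\mathcal C|\le N^{1+2\gamma'}$$
gates for large $j$. Form its Bayesian network with $\delta=\eta_0^2/(12c_*^2)$ and a constant $a\le\delta\sigma_{t_0}$. Again, $K$ and $\tau$ are constants.

Start from the attack of Lemma 8 and undo the $l$ encodings. Gadgets are disjoint, so corruptions remain independent at every level. Let $\rho_i$ and $\rho_i'$ be the largest corruption probabilities of inner and output gates after $i$ steps. Then
$$\rho_0,\rho'_0\le2\delta,\qquad \rho_{i+1}\le c_*^2\rho_i^2,\qquad \rho'_{i+1}\le\rho_i'+c_*\rho_i.$$
Since $2c_*^2\delta\le1/2$, it follows that
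$$\rho_l\le2^{-2^l}\le|\mathcal C|^{-2},\qquad \rho_l'\le6c_*\delta.$$

Except with probability $|\mathcal C|^{-1}+\eta_0/2\le\eta_0$, the resulting attack on $\mathcal C$ corrupts no inner gate and a set $J$ of at most $\eta_0N$ outputs. On this event, its adversary is told only $G(S)_J$, and all other outputs are correct. Thus $G$ $\eta_0$-explains the density, with hint $G(S)_J$ and a completion rule of polynomial cost.

Suppose a network of size $D^C$ has $R_t\le\epsilon_0\mu_t^2N$. On input $\mathbf y$, draw $\omega$, use $\mathbf y_{J(\omega)}$ as the hint, and compare $V$ with $v_*+1$. Lemmas 6 and 10 give a polynomial-size circuit with advantage $\Delta/4-o(1)$. This is impossible for large $j$.

Hence $R_t\ge\epsilon_0\mu_{t_1}^2N$ for all such networks and all $t\in[t_0,t_1]$. Choosing $\gamma'$ small proves (ii).

**(ii) implies (iii).** This is immediate.

**(iii) implies (i).** We use the distributional inversion theorem of Impagliazzo and Luby (1989), in its non-uniform form. Suppose (O) fails, and take any sequence of circuits of growing size and any inverse-polynomial accuracy. Then, for infinitely many members, a randomized circuit of polynomial size samples a preimage of a random output. The resulting input–output pair has the correct joint law up to that accuracy in total variation.

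Take the densities in (iii), and put $e=D^{-3}$. The pair $(\mathbf X_0,\mathbf X_t)$ is a Bayesian network with Hölder conditional densities. Truncate the Gaussian tails. Replace each conditional density by one that is constant on cells of an inverse-polynomial grid, in both the child and its parents, and has dyadic cell probabilities. This changes the joint law by at most $e$.

In the new law, the cell indices are generated from fair coins by a circuit of polynomial size. Positions within cells are independent and uniform. Apply distributional inversion, with accuracy $e$, to the map from these coins to the cell of $\mathbf X_t$.

From each sampled preimage, compute the midpoint of the cell of $\mathbf X_0$. Average $D^3$ independent runs. The result approximates the posterior mean in the new law with mean squared error $O(De)$. Fix the coins while preserving this bound.

A ReLU network of polynomial size finds the cell of $\mathbf X_t$ using steep ramps, except with probability $e$. It then simulates the Boolean circuit exactly and truncates the result to the cube. Its excess risk in the new law is $O(De)$.

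The risk of every cube-valued estimator differs by at most $4De$ between the two laws. Its excess risk in the original law is therefore also $O(De)$. By (2), polynomial-size networks achieve $R_t=o(1)$ for infinitely many $j$. This contradicts (iii). ∎

## Appendix C. Proofs for the Convergence Rate and Inconsistency

### C.1 Proof of Theorem 3

Write $x\preceq y$ for $x\le C\Lambda^Cy$, where $C$ depends only on $\beta$ and $d$. Put $\nu=\lceil n^{d/(2\beta+d)}\rceil$. Note that $\int_{\underline T}^{\overline T}\sigma_t^{-2}dt\le C\log n$.

**Approximation.** Let $U=\sum_I\log g_I$. Each summand has Hölder norm $\preceq1$. Theorem 5 of Schmidt-Hieber (2020) approximates a function in the unit $\beta$-Hölder ball in dimension $d$ within $C\nu^{-\beta/d}$, using depth $C\log n$ and $C\nu\log n$ bounded parameters. Rescale and sum these approximations. This gives a network $\widetilde U$ of depth $\preceq1$, with $\preceq\nu$ parameters, such that
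$$\|\widetilde U-U\|_\infty\preceq\nu^{-\beta/d}.$$

Divide each axis into $2^k$ equal intervals, where $k=\lceil(A+1)\log_2n\rceil$. Let $[\mathbf y]$ be the midpoint of the cell containing $\mathbf y$. The midpoints are an affine image of $\{0,1\}^r$, with $r=kD$. Define
$$w(\mathbf y)=\exp\Big\{\widetilde U(\mathbf y)-\frac{\|\mathbf x-\mu_t\mathbf y\|^2}{2\sigma_t^2}\Big\},\qquad \widetilde{\mathbf f}(\mathbf x,t)=\frac{\sum_{\mathbf y}w(\mathbf y)(\mu_t\mathbf y-\mathbf x)/\sigma_t^2}{\sum_{\mathbf y}w(\mathbf y)},$$
where both sums run over the midpoints.

For $t\in[\underline T,\overline T]$, $\mathbf x\in E_t$ and $\mathbf y$ in the cube,
$$\Big|\log w([\mathbf y])-U(\mathbf y)+\frac{\|\mathbf x-\mu_t\mathbf y\|^2}{2\sigma_t^2}\Big|\le\eta$$
for some $\eta\preceq\nu^{-\beta/d}$. Indeed, moving to a midpoint changes each of $U$ and the quadratic term by $\preceq n^{-1}$. We may assume $\eta\le1$, since every clipped function has $R\preceq1$.

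The density proportional to $w([\mathbf y])$ has a ratio $\varrho\in[e^{-2\eta},e^{2\eta}]$ to the posterior density of $\mathbf X_0$. Replacing $[\mathbf y]$ by $\mathbf y$ in the linear factor of the numerator gives
$$\big\|\widetilde{\mathbf f}-\mathbf f_0+\sigma_t^{-1}\mathbb E[(\varrho-1)\mathbf Z\mid\mathbf X_t=\mathbf x]\big\|\preceq n^{-1}.$$
By Jensen's inequality,
$$\mathbb E\big[\|\widetilde{\mathbf f}-\mathbf f_0\|^21_{E_t}\big]\preceq\sigma_t^{-2}\nu^{-2\beta/d}. \tag{12}$$

**Implementation.** For $\mathbf x\in E_t$, some point of the cube satisfies $\|\mathbf x-\mu_t\mathbf y\|_\infty\le\sigma_tF$. Its cell alone shows that $2^{-r}\sum_{\mathbf y}w(\mathbf y)\ge2^{-B}$ for some $B\preceq1$. After increasing $B$, all quantities in the formula for $\widetilde{\mathbf f}$ are at most $2^B$ in absolute value.

Use $\widetilde U$ and Lemma 5 to construct $\Phi$ approximating
$$w(\mathbf y)\big(1,(\mu_t\mathbf y-\mathbf x)/\sigma_t^2\big),$$
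and $\Psi$ approximating division by the first coordinate. Here a constant is subtracted inside the exponential to make its argument nonpositive; it cancels in the ratio.

Accuracy $2^{-B'}$ in every operation, for a sufficiently large $B'\preceq1$, makes the final error at most $1/n$. Averaging does not amplify uniform errors. These operations add $\preceq1$ parameters and depth. By the rounding bound, $b\preceq1$ digits per parameter suffice.

The resulting map belongs to a class (6) of the stated size, chosen independently of $p_0$ and $\mathcal I$. By (12) and Lemma 7, its clipping $\mathbf f^*$ satisfies $R(\mathbf f^*)\preceq\nu^{-2\beta/d}$.

**Estimation.** Every clipped function has $0\le\ell_{\mathbf f}\le B_\ell$, where $B_\ell=CDF^2\log n$. Factor the difference of squares in (3) and apply the Cauchy–Schwarz inequality. This yields
$$\mathbb E(\ell_{\mathbf f}-\ell_{\mathbf f^*})^2\le8B_\ell\{R(\mathbf f)+R(\mathbf f^*)\}.$$
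By Bernstein's inequality, with probability at least $1-e^{-z}$, every $\mathbf f\in\operatorname{cl}\mathcal F_{\rm WS}$ satisfies
$$R(\mathbf f)-R(\mathbf f^*)\le\frac1n\sum_i(\ell_{\mathbf f}-\ell_{\mathbf f^*})(\mathbf X^i)+\frac{R(\mathbf f)+R(\mathbf f^*)}2+\frac{CB_\ell(\log|\mathcal F_{\rm WS}|+z)}n.$$
Apply this to the ERM, integrate over $z$, and use (7):
$$\mathbb ER(\widehat{\mathbf f})\preceq\nu^{-2\beta/d}+\nu/n\preceq n^{-2\beta/(2\beta+d)}.$$

**Early stopping.** Let $H\preceq1$ be a Hölder constant of $U$ for the exponent $\beta\wedge1$ and the sup-norm. Write $\mu=\mu_{\underline T}\ge1/2$. For a vector $\mathbf v$, put $\iota=2(1-\mu)+2\|\mathbf v\|_\infty$, and suppose $\iota<1$.

On $\|\mathbf x\|_\infty\le1-\iota$, the density of $\mu\mathbf X_0+\mathbf v$ is at least $e^{-H\iota^{\beta\wedge1}}p_0(\mathbf x)$. The substitution $\mathbf x=(1-\iota)\mathbf y$ shows that this set has $p_0$-probability at least $(1-\iota)^De^{-H\iota^{\beta\wedge1}}$. Therefore
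$$d_{\rm TV}\big(p_0,\operatorname{Law}(\mu\mathbf X_0+\mathbf v)\big)\le D\iota+2H\iota^{\beta\wedge1}.$$
The bound is trivial when $\iota\ge1$. Averaging over $\mathbf v=\sigma_{\underline T}\mathbf Z$ gives $d_{\rm TV}(p_0,p_{\underline T})\preceq n^{-1}$. Inequality (5) completes the proof. ∎

### C.2 Proof of Theorem 4

Take $G=G_\lambda$ from (E), with $\lambda=\lceil C'\log n\rceil$ and $C'$ sufficiently large in terms of $\alpha$ and the constants in (E). It has a sampling circuit with $D\asymp\log n$ gates. Apply Section 4.2 with
$$\delta=a=1/\lceil(\log n)^8\rceil.$$
The bounds on $K$ and $\tau$ follow from (8).

Let $q_0$ be the product distribution whose inner coordinates are uniform and whose output coordinates have density $\{\phi(\cdot-1/2)+\phi(\cdot+1/2)\}/2$. Write $R^p$ and $R^q$ for score risks on $[t_n,\overline T]$ under $p_0$ and $q_0$.

**A small network for $q_0$.** The score of $q_t$ acts coordinatewise. By (2), each coordinate is a function of $(x,t)$ whose value and first derivatives are bounded by $(\log n)^{O(1)}$ on $|x|\le1+F$ and $t\in[t_n,\overline T]$. Piecewise linear interpolation, rounding and Lemma 7 give
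$$\mathbf g\in\operatorname{cl}\mathcal F^\circ_{\rm NN}((\log n)^C),\qquad R^q(\mathbf g)=o(1).$$

**Transfer of risks.** Put $u=t_n/2$. For $\mathbf y\in\{\pm1\}^{2\lambda}$, let $\Pi(\mathbf y)$ be the law obtained by diffusing, for time $u$, outputs $\mathbf y/2+\boldsymbol\xi$ and independent uniform inner coordinates. Averaging $\Pi(\mathbf y)$ over uniform $\mathbf y$ gives $q_u$.

With probability at least $1-D\delta$, no gate is faulty. Given all phases, apply (10) to every inner coordinate. It follows that $p_u$ is within total variation
$$D\delta+Da/\sigma_u=O((\log n)^{-6}) \tag{13}$$
of the average of $\Pi(G(S))$.

For a clipped network $\mathbf h$, consider
$$\mathcal L(\mathbf h)=\int_{t_n}^{\overline T}\mathbb E\|\mathbf h(\mu_{t-u}\mathbf X_u+\sigma_{t-u}\mathbf Z,t)+\mathbf Z/\sigma_{t-u}\|^2dt.$$
Denote its two versions by $\mathcal L^p$ and $\mathcal L^q$. By the Markov property and (2), each differs from the corresponding score risk by a constant independent of $\mathbf h$.

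Conditional on $\mathbf X_u$, the integral is $O((\log n)^5)$. Thus the replacement in (13) changes $\mathcal L^p$ by $o(1)$. Truncating the squared norm at $(\log n)^5$ changes either version by another $o(1)$, by the Gaussian tail bound.

Now let $\mathbf h\in\operatorname{cl}\mathcal F_{\rm NN}(n^\alpha)$. On input $\mathbf y$, draw $\mathbf X_u\sim\Pi(\mathbf y)$, a uniform $t\in[t_n,\overline T]$, and $\mathbf Z$. Accept with probability equal to the truncated squared norm divided by $(\log n)^5$.

By Lemma 6, a circuit of size $n^{O(1)}$ implements this test with error $O(1/n)$. The exponent does not depend on $C'$. For large $C'$, assumption (E) bounds its advantage by $1/n$. Consequently,
$$|\mathcal L^p(\mathbf h)-\mathcal L^q(\mathbf h)|=o(1)$$
uniformly in $\mathbf h$. Applying this to $\mathbf f$ and $\mathbf g$, and using (9), gives
$$R^q(\mathbf f)=R^q(\mathbf g)+R^p(\mathbf f)-R^p(\mathbf g)+o(1)\le\epsilon+o(1).$$
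Inequality (5), now applied to $q_0$, yields
$$d_{\rm TV}(q_{t_n},\widehat p_{t_n})\le\sqrt\epsilon+o(1). \tag{14}$$

**The final interval.** Under $q_{t_n}$, the output signs are uniform. With probability $1-o(1)$, every output has absolute value at least $1/8$.

Solve (4) over the remaining interval by variation of constants. Each coordinate is multiplied by $e^{t_n-\underline T}\ge1$ and receives two additional terms. The drift term has absolute value at most
$$2e^{t_n}\int_0^{t_n}F\sigma_t^{-1}dt\le CF\sqrt{t_n}=o(1).$$
The other term is Gaussian with variance $O(t_n)$. There are $O(\log n)$ coordinates, so with probability $1-o(1)$ no output changes sign.

Let $E$ be the event that the output signs belong to the range of $G$. By (14),
$$\widehat p(E)\le2^{-\lambda}+\sqrt\epsilon+o(1).$$
On the other hand, $p_0(E)\ge1-D\delta=1-o(1)$. This proves (a).

For (b), the restricted loss is bounded by $C(\log n)^3$. Hoeffding's inequality over $\mathcal F$ shows that the ERM satisfies (9) with a random $\epsilon$ for which
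$$\mathbb E\epsilon\le C(\log n)^3\sqrt{\log(2|\mathcal F|)/n}\to0.$$
Apply (a) conditionally on the observations and take expectations. ∎
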